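\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,bm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\obs}{\mathrm{obs}}
\newcommand{\rb}{\mathrm{rb}}
\newcommand{\ca}{\mathrm{ca}}
\newcommand{\toD}{\stackrel{\mathbb D}{\longrightarrow}}
\newcommand{\toP}{\stackrel{\mathbb P}{\longrightarrow}}

\begin{document}

\title{\bf A three-cycle proof of asymptotic normality for covariate adjustment in $2^K$ factorial designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Lu's theorem on the asymptotic normality of the unadjusted and covariate-adjusted estimators in completely randomized $2^K$ factorial designs. Rotating the treatments of three units gives an exact identity, and one Taylor expansion of that identity gives both the variance and the normal limit. The proof invokes no central limit theorem, and degenerate limits need no separate treatment.
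\end{abstract}

\textbf{Keywords:} Potential outcome; Combinatorial central limit theorem; Stein's method

\section{Introduction}\label{sec:intro}

Randomization-based inference treats the potential outcomes as fixed and the treatment assignment as random. In this setting \cite{Freedman:2008} observed that regression adjustment can lose precision, and \cite{Lin:2013} showed for two treatments that fitting one slope per treatment group removes the loss asymptotically. \cite{Lu:2016} carried this conclusion over to the $2^K$ factorial framework of \cite{Dasgupta:2015}. His main theorem states that the unadjusted and adjusted estimators of each factorial effect are asymptotically normal, with explicit variances.

The difficulty is that fixed group sizes make the assignments dependent. The existing literature offers three main ways to deal with this. The first is to quote a permutation central limit theorem. \cite{Lu:2016} quotes that of \cite{Hoeffding:1951}, originally proved by the method of moments, and needs a case analysis on collinearity to check its hypothesis. The more general results of \cite{Li:2017} rest on a theorem of \cite{Fraser:1956}. The second way, due to \cite{Hajek:1960,Hajek:1961} and used for factorial designs by \cite{Liu:2021}, is to construct a nearby sum of independent variables, bound the approximation error, and apply the Lindeberg--Feller theorem. The third is the method of \cite{Stein:1972}. Swapping the treatments of two units leads to a Taylor expansion with a random first-order coefficient, whose fluctuations must then be controlled \citep[e.g.,][]{Chen:2015}. \cite{Bolthausen:1984}, \cite{Schneller:1988} and \cite{Goldstein:2005} avoid that step by building auxiliary permutations from four random indices. \cite{Roos:2022} avoids it through an exact identity with separate sums over two, three and four distinct indices.

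In this paper we rotate the treatments of \emph{three} units. The first-order coefficient is then a constant, and that constant is the variance. We therefore need no auxiliary randomization, no concentration estimate for the coefficient, and no separate variance calculation. The only limit theorems we quote are L\'evy's continuity theorem and Slutsky's theorem.

To our knowledge the three-cycle identity \eqref{eq:identity} and its cancellation \eqref{eq:cancel} are new. The tools around them are not. The identity is a Stein coupling in the sense of \cite{Chen:2010}, whose Section 4.1 gives two-index couplings for the same statistic. The differential inequality for the characteristic function follows \cite{Tikhomirov:1980}. It is also used by \cite{Roos:2022}, whose argument is the closest to ours and gives a sharper bound at greater length. The reduction of the adjusted estimator to residuals is that of \cite{Lin:2013} and \cite{Lu:2016}.

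Sections \ref{sec:2k} and \ref{sec:def} set up the design and the two estimators. Section \ref{sec:asymp} contains the whole proof, and Section \ref{sec:discuss} comments on its scope.

\section{Randomization Inference for $2^K$ Factorial Designs}\label{sec:2k}

We largely keep the notation of \cite{Lu:2016}, so that the statements can be compared directly.

\subsection{$2^K$ factorial designs}

Let $J=2^K$, and list the treatment combinations, that is, the points of $\{-1,1\}^K$, as $\bm z_1,\ldots,\bm z_J$. Number the nonempty sets of factors by $l=1,\ldots,J-1$. Let $h_{jl}$ be the product of the coordinates of $\bm z_j$ that belong to the $l$th set, and put $\bm h_l=(h_{1l},\ldots,h_{Jl})'$. We use only that $h_{jl}=\pm1$.

\subsection{Randomization-based Inference}

Each unit $i=1,\ldots,N$ has fixed potential outcomes $\bm Y_i=\{Y_i(\bm z_1),\ldots,Y_i(\bm z_J)\}'$, whose population mean is $\bar{\bm Y}$. Fix group sizes $n_j\ge2$ with sum $N$. Unit $i$ receives $\bm z_{T_i}$, where the vector of labels $(T_1,\ldots,T_N)$ is uniform over all vectors in which each $j$ occurs $n_j$ times. Any fixed permutation of its coordinates leaves its distribution unchanged.

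For scalars or vectors $x_1,\ldots,x_N$, write
\[
\bar x=\frac1N\sum_{i=1}^N x_i,
\qquad
\bar x^{\obs}(\bm z_j)=\frac1{n_j}\sum_{i:T_i=j}x_i .
\]
Let $\bar{\bm Y}^{\obs}$ be the vector with $j$th entry $\bar Y^{\obs}(\bm z_j)=n_j^{-1}\sum_{i:T_i=j}Y_i(\bm z_j)$. The $l$th factorial effect and its unadjusted estimator are
\[
\tau(l)=2^{1-K}\bm h_l'\bar{\bm Y},
\qquad
\hat\tau_{\rb}(l)=2^{1-K}\bm h_l'\bar{\bm Y}^{\obs}.
\]

\section{Covariate Adjustment in $2^K$ Factorial Designs}\label{sec:def}

Unit $i$ also has fixed covariates $\bm X_i=(X_{i1},\ldots,X_{ip})'$. Suppose that $\bm\Omega_N=N^{-1}\sum_i(\bm X_i-\bar{\bm X})(\bm X_i-\bar{\bm X})'$ is invertible. The estimated slope in group $j$ is
\begin{equation}\label{eq:beta}
\hat{\bm\beta}_j=\bm\Omega_N^{-1}\,\frac1{n_j}\sum_{i:T_i=j}(\bm X_i-\bar{\bm X})\{Y_i(\bm z_j)-\bar Y^{\obs}(\bm z_j)\},
\end{equation}
and the covariate-adjusted estimator is
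\begin{equation}\label{eq:ca}
\hat\tau_{\ca}(l)=2^{1-K}\sum_{j=1}^J h_{jl}\left[\bar Y^{\obs}(\bm z_j)+\{\bar{\bm X}-\bar{\bm X}^{\obs}(\bm z_j)\}'\hat{\bm\beta}_j\right].
\end{equation}

\section{Finite-Population Asymptotic Analysis}\label{sec:asymp}

\subsection{Notations and Assumptions}

Limits are taken along a sequence of populations with $N\to\infty$ and with $K$ and $p$ fixed. The assumptions are those of \cite{Lu:2016}, except that we do not need his condition $\sigma_{jj}>0$. The first is only a normalization, because subtracting population means changes neither estimation error.

\begin{assumption}\label{as:center}
$\bar{\bm X}=\bm 0$ and $\bar{\bm Y}=\bm 0$.
\end{assumption}

\begin{assumption}\label{as:prop}
$\hat p_j=n_j/N\to p_j>0$ for each $j$.
\end{assumption}

\begin{assumption}\label{as:second}
The following finite limits exist, and $\bm\Omega$ is invertible:
\[
\frac1N\sum_i\bm Y_i\bm Y_i'\to\bm\Sigma=(\sigma_{jj'}),
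\qquad
\frac1N\sum_i\bm X_i\bm X_i'\to\bm\Omega,
\qquad
\frac1N\sum_i\bm X_iY_i(\bm z_j)\to\bm\lambda_j .
\]
\end{assumption}

\begin{assumption}\label{as:fourth}
The averages $N^{-1}\sum_iY_i^4(\bm z_j)$ and $N^{-1}\sum_iX_{iq}^4$ are bounded in $N$, for all $j$ and $q$.
\end{assumption}

Define the limiting slopes $\bm\zeta_j=\bm\Omega^{-1}\bm\lambda_j$, and let $\bm R_i$ be the vector of residuals $R_i(\bm z_j)=Y_i(\bm z_j)-\bm X_i'\bm\zeta_j$. These are fixed linear combinations of outcomes and covariates, so they too are centered and have bounded fourth moments. Expanding the products gives
\[
\frac1N\sum_i\bm R_i\bm R_i'\to\tilde{\bm\Sigma}=(\tilde\sigma_{jj'}),
\qquad
\tilde\sigma_{jj'}=\sigma_{jj'}-\bm\zeta_j'\bm\Omega\bm\zeta_{j'} .
\]
For $\bm c\in\mathbb R^J$ and a $J\times J$ matrix $\bm\Gamma$, put
\[
V(\bm c,\bm\Gamma)=\sum_j c_j^2\,\Gamma_{jj}/p_j-\bm c'\bm\Gamma\bm c .
\]
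We read $\mathcal N(0,0)$ as the point mass at zero.

\subsection{Useful Lemmas}

The first lemma holds for each fixed $N$ and contains the main idea.

\begin{lemma}\label{lem:cycle}
Let the real constants $a_{ij}$ $(1\le i\le N,\ 1\le j\le J)$ satisfy $\sum_i a_{ij}=0$ for all $j$ and $\sum_j n_ja_{ij}=0$ for all $i$. Put
\[
S=\sum_i a_{i,T_i},
\qquad
v=\frac1{N-1}\sum_{i,j}n_ja_{ij}^2,
\qquad
\gamma=\frac1{N-1}\sum_{i,j}n_j|a_{ij}|^3 .
\]
Then $E(S^2)=v$, and for all real $t$,
\begin{equation}\label{eq:cf}
\bigl|E(e^{\mathrm itS})-e^{-vt^2/2}\bigr|\le6\gamma|t|^3 .
\end{equation}
\end{lemma}

\begin{proof}
The indices $i,k,m$ range over all units and may coincide. Let $A_{ik}=a_{i,T_k}$ be what unit $i$ would contribute to $S$ if it had the label of unit $k$. Every row and every column of the matrix $(A_{ik})$ sums to zero, and $S=\sum_iA_{ii}$. Define
\[
D_{ikm}=A_{ik}+A_{km}+A_{mi}-A_{ii}-A_{kk}-A_{mm}.
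\]

First, we show that for every function $f:\mathbb R\to\mathbb C$,
\begin{equation}\label{eq:identity}
\sum_{i,k,m}E\{A_{ik}f(S+D_{ikm})\}=N(N-1)\,E\{Sf(S)\}.
\end{equation}
Suppose $i\ne k$. Give units $i,k,m$ the labels $T_k,T_m,T_i$ respectively; if $m\in\{i,k\}$, simply swap the labels of $i$ and $k$. In either case $(A_{ii},S)$ becomes $(A_{ik},S+D_{ikm})$. Permuting the labels preserves their distribution, so the summand equals $E\{A_{ii}f(S)\}$. These terms add up to the right side of \eqref{eq:identity}. If $i=k$, swapping the labels of $i$ and $m$ turns $(A_{im},S)$ into $(A_{ii},S+D_{iim})$. The summand then equals $E\{A_{im}f(S)\}$, which sums to zero over $m$.

Next, each of the last five terms of $D_{ikm}$ lacks the index $i$ or the index $k$. Its product with $A_{ik}$ sums to zero over that index. Hence, for every assignment,
\begin{equation}\label{eq:cancel}
\sum_{i,k,m}A_{ik}=0,
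\qquad
\sum_{i,k,m}A_{ik}D_{ikm}=N\sum_{i,k}A_{ik}^2=N(N-1)v .
\end{equation}
Moreover, $E|A_{ik}|^3=N^{-1}\sum_jn_j|a_{ij}|^3$ for every $k$, including $k=i$. So in the norm $\|B\|=(\sum_{i,k,m}E|B_{ikm}|^3)^{1/3}$, each of the six terms of $D_{ikm}$ has norm $\{N(N-1)\gamma\}^{1/3}$. The H\"older and triangle inequalities give
\begin{equation}\label{eq:third}
\sum_{i,k,m}E\bigl(|A_{ik}|D_{ikm}^2\bigr)\le36N(N-1)\gamma .
\end{equation}

Finally, let $f$ be smooth with bounded second derivative. Replace $f(S+D_{ikm})$ in \eqref{eq:identity} by $f(S)+D_{ikm}f'(S)$, with an error of at most $\frac12D_{ikm}^2\sup|f''|$. By \eqref{eq:cancel} and \eqref{eq:third},
\[
\bigl|E\{Sf(S)\}-vE\{f'(S)\}\bigr|\le18\gamma\sup|f''| .
\]
The choice $f(x)=x$ gives $E(S^2)=v$. The choice $f(x)=e^{\mathrm isx}$ shows that $\varphi(s)=E(e^{\mathrm isS})$ satisfies $|\varphi'(s)+vs\varphi(s)|\le18\gamma s^2$. Integrating the derivative of $e^{vs^2/2}\varphi(s)$, we obtain
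\[
\bigl|\varphi(t)-e^{-vt^2/2}\bigr|
=\left|\int_0^te^{-v(t^2-s^2)/2}\{\varphi'(s)+vs\varphi(s)\}\,ds\right|
\le6\gamma|t|^3 .\qedhere
\]
\end{proof}

The second lemma specializes the first to group means.

\begin{lemma}\label{lem:means}
Suppose that Assumption \ref{as:prop} holds.
\begin{enumerate}
\item[(a)] Let the fixed vectors $\bm U_i=\{U_i(\bm z_1),\ldots,U_i(\bm z_J)\}'$ satisfy $\bar{\bm U}=\bm 0$, $N^{-1}\sum_i\bm U_i\bm U_i'\to\bm\Gamma$, and $N^{-1}\sum_iU_i^4(\bm z_j)=O(1)$ for all $j$. Define $\bar{\bm U}^{\obs}$ in the same way as $\bar{\bm Y}^{\obs}$. Then for every $\bm c\in\mathbb R^J$,
\[
N^{1/2}\bm c'\bar{\bm U}^{\obs}\toD\mathcal N\{0,V(\bm c,\bm\Gamma)\}.
\]
\item[(b)] If the fixed numbers $x_i$ satisfy $N^{-1}\sum_ix_i^2=O(1)$, then $\bar x^{\obs}(\bm z_j)-\bar x=O_P(N^{-1/2})$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Whenever $\bar{\bm U}=\bm 0$, the array $a_{ij}=N^{-1/2}\{c_jU_i(\bm z_j)/\hat p_j-\bm c'\bm U_i\}$ satisfies both centering conditions of Lemma \ref{lem:cycle}, and
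\[
S=N^{1/2}\bm c'\bar{\bm U}^{\obs},
\qquad
v=\frac1{N-1}\sum_i\Bigl\{\sum_jc_j^2U_i^2(\bm z_j)/\hat p_j-(\bm c'\bm U_i)^2\Bigr\}.
\]
In (a), $v\to V(\bm c,\bm\Gamma)$. Bounded fourth moments imply bounded third absolute moments, so $\gamma\le2\sum_{i,j}|a_{ij}|^3=O(N^{-1/2})$. The claim follows from \eqref{eq:cf} and L\'evy's continuity theorem.

In (b), let every entry of $\bm U_i$ be $x_i-\bar x$, and let $\bm c$ be the $j$th coordinate vector. Then $E(S^2)=v=O(1)$, so $S=O_P(1)$.
\end{proof}

\subsection{Main Results}

We can now prove Theorem 1 of \cite{Lu:2016}.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:center}--\ref{as:fourth}, for $l=1,\ldots,J-1$,
\[
N^{1/2}\{\hat\tau_{\rb}(l)-\tau(l)\}\toD\mathcal N\{0,\sigma_{\rb}^2(l)\},
\qquad
N^{1/2}\{\hat\tau_{\ca}(l)-\tau(l)\}\toD\mathcal N\{0,\sigma_{\ca}^2(l)\},
\]
where
\begin{align*}
\sigma_{\rb}^2(l)&=\frac1{2^{2(K-1)}}\Biggl(\sum_{j=1}^J\frac{1-p_j}{p_j}\sigma_{jj}-\sum_{j\ne j'}h_{jl}h_{j'l}\sigma_{jj'}\Biggr),\\
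\sigma_{\ca}^2(l)&=\frac1{2^{2(K-1)}}\Biggl(\sum_{j=1}^J\frac{1-p_j}{p_j}\tilde\sigma_{jj}-\sum_{j\ne j'}h_{jl}h_{j'l}\tilde\sigma_{jj'}\Biggr).
\end{align*}
\end{theorem}

\begin{proof}
Put $\bm c=2^{1-K}\bm h_l$. Since $h_{jl}^2=1$, the two variances are $V(\bm c,\bm\Sigma)$ and $V(\bm c,\tilde{\bm\Sigma})$. Assumption \ref{as:center} gives $\tau(l)=0$, so the first limit is Lemma \ref{lem:means}(a) with $\bm U_i=\bm Y_i$.

For the second limit, substitute $Y_i(\bm z_j)=R_i(\bm z_j)+\bm X_i'\bm\zeta_j$ in the group means in \eqref{eq:ca}:
\begin{equation}\label{eq:split}
N^{1/2}\hat\tau_{\ca}(l)=N^{1/2}\bm c'\bar{\bm R}^{\obs}-\sum_jc_j\,N^{1/2}\bar{\bm X}^{\obs}(\bm z_j)'(\hat{\bm\beta}_j-\bm\zeta_j).
\end{equation}
Lemma \ref{lem:means}(b) applies to $X_{iq}$, to $Y_i(\bm z_j)$ and to their product, by Assumption \ref{as:fourth} and the inequality $2x^2y^2\le x^4+y^4$. Thus $N^{1/2}\bar{\bm X}^{\obs}(\bm z_j)=O_P(1)$, and by \eqref{eq:beta} and Assumption \ref{as:second},
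\[
\hat{\bm\beta}_j=\bm\Omega_N^{-1}\Biggl\{\frac1{n_j}\sum_{i:T_i=j}\bm X_iY_i(\bm z_j)-\bar{\bm X}^{\obs}(\bm z_j)\bar Y^{\obs}(\bm z_j)\Biggr\}
\toP\bm\Omega^{-1}\bm\lambda_j=\bm\zeta_j .
\]
The sum over $j$ in \eqref{eq:split} therefore tends to zero in probability. Lemma \ref{lem:means}(a) with $\bm U_i=\bm R_i$ and Slutsky's theorem finish the proof.
\end{proof}

For completeness we also recover Corollary 1 of \cite{Lu:2016}, by the same algebra as there. His version is the identity below divided by $N$.

\begin{corollary}\label{cor:gain}
Let $\bm\xi_{jj'}=(p_{j'}/p_j)^{1/2}h_{jl}\bm\zeta_j-(p_j/p_{j'})^{1/2}h_{j'l}\bm\zeta_{j'}$. Then
\[
\sigma_{\rb}^2(l)-\sigma_{\ca}^2(l)=\frac1{2^{2K-1}}\sum_{j,j'}\bm\xi_{jj'}'\bm\Omega\bm\xi_{jj'}\ge0,
\]
and the difference is zero exactly when $p_{j'}h_{jl}\bm\zeta_j=p_jh_{j'l}\bm\zeta_{j'}$ for all $j$ and $j'$.
\end{corollary}

\begin{proof}
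Keep $\bm c=2^{1-K}\bm h_l$. Expanding and using $\sum_jp_j=1$,
\[
\sum_{j,j'}\bm\xi_{jj'}'\bm\Omega\bm\xi_{jj'}
=2\sum_j\frac{\bm\zeta_j'\bm\Omega\bm\zeta_j}{p_j}-2\sum_{j,j'}h_{jl}h_{j'l}\bm\zeta_j'\bm\Omega\bm\zeta_{j'}
=2^{2K-1}V(\bm c,\bm\Sigma-\tilde{\bm\Sigma}).
\]
The claims follow because $V$ is linear in its second argument and $\bm\Omega$ is positive definite.
\end{proof}

\section{Concluding Remarks}\label{sec:discuss}

The single identity \eqref{eq:identity} has supplied the variance formula, the consistency of the slopes and the normal limit. The proof never divides by a variance, so collinear potential outcomes and vanishing residuals are covered automatically. It works for any coefficient vector $\bm c$, so by the Cram\'er--Wold device each family of $J-1$ estimators is also jointly asymptotically normal.

Lemma \ref{lem:cycle} uses neither $J=2^K$ nor $n_j\ge2$. With $J=N$ and all $n_j=1$, the labels form a uniform random permutation. When $v>0$ we have $\gamma/v^{3/2}\le\max_{i,j}|a_{ij}|/v^{1/2}$, so \eqref{eq:cf} shows that $S/v^{1/2}$ is asymptotically standard normal whenever the latter ratio tends to zero. This is the theorem of \cite{Hoeffding:1951} in the form that \cite{Lu:2016} quotes without proof.

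We have aimed at a short argument and have not optimized the constant in \eqref{eq:cf}. The optimal-order Berry--Esseen bounds of \cite{Bolthausen:1984} and \cite{Roos:2022} require more than \eqref{eq:cf}, and it would be interesting to know whether three-cycles shorten their proofs as well.

\end{document}
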